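# Pairwise Learning with Differential Privacy Guarantees: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In pairwise learning a model is scored on pairs of records, so each person's record enters many losses. Huai, Wang, Miao, Xu, and Zhang (2020) showed that such a model can still be learned online under $(\epsilon,\delta)$-differential privacy, with regret $\tilde O(\sqrt{dn}/\epsilon)$ for strongly convex losses. We give a short, self-contained proof of this theorem for the same algorithm and parameters. It uses no composition theorem, Rényi divergence or union bound, and it gives explicit constants and a smaller logarithmic factor. The convex regret bound and the online-to-batch bounds follow, the latter without their Rademacher terms. We also show that a separate offline bound of that paper fails as printed, and prove a corrected version in expectation.

## Introduction

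Metric learning, ranking and AUC maximization all judge a model by how it compares two records. In the *online* version of these tasks, each arriving record is paired with all earlier ones, and a model is published after every arrival. In the *offline* version, one model is published at the end. When the records are personal, the published models should be differentially private (DP).

Two features make the online problem look hard: a record affects every later loss, and an observer sees every model. Huai et al. (2020) handled both in their analysis of the algorithm OnPairStrC. We take as their main theorem its privacy and regret guarantee, stated in their Theorems 1 and 2. They combine a stability analysis with composition for zero-concentrated DP (zCDP). They then obtain generalization bounds from the online-to-batch theorem of Kar et al. (2013).

We show that a short induction and elementary probability suffice. Our theorems are numbered to match theirs, and our contributions are as follows.

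- Firstly, we prove the main theorem in full, including its sensitivity lemma. After rescaling, the whole output sequence is a function of a single isotropic Gaussian vector, so privacy is one likelihood ratio. The total cost of the noise is bounded by one use of Markov's inequality. The convex case (Theorem 3) follows.
- Secondly, we prove the generalization bounds (Theorem 4) from the same sensitivity lemma. This removes the online-to-batch theorem from the proof and the Rademacher averages from the result. We recover their offline Theorem 5 only in part, since one of its bounds is false as printed.

## Related Work

Jain, Kothari, and Thakurta (2012) introduced the scheme of perturbing online iterates whose sensitivity decays like $1/t$. They also split the regret into a noiseless part and a noise part, as we do. Their privacy proof, for pointwise losses, combines per-round guarantees through a relative entropy bound and Azuma's inequality. Huai et al. (2020) extended the scheme to pairwise losses and replaced that step by three zCDP lemmas of Bun and Steinke (2016). We know of no other proof of their theorem. Our comparisons refer to the route described in their published text, as we did not have its supplement. Later work gives better offline rates with different algorithms (Xue et al. 2021; Yang et al. 2021).

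The individual devices we use are known. Bounding stability by a contraction plus a perturbation follows Hardt, Recht, and Singer (2016). The closest precursor of our sensitivity proof is Shen et al. (2019), who apply this method to pairwise updates and count the altered pairs as we do. The telescoping regret argument is that of Hazan, Agarwal, and Kale (2007). The Gaussian likelihood ratio is standard (Balle and Wang 2018, Lemma 3), and treating a stream as one Gaussian release is familiar from matrix mechanisms (Denisov et al. 2022). Generalization through stability and bounded differences is due to Bousquet and Elisseeff (2002), with a pairwise version by Agarwal and Niyogi (2009). Our contribution is a shorter route to the theorem through these devices.

## Preliminaries

Norms are Euclidean, logarithms are natural, $n\ge2$, $0<\epsilon,\delta\le1$ and $0<\zeta<1$. Two data sequences are *neighbors* if they differ in one record.

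**Definition 1** (Dwork et al. 2006). *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal A(D)\in E)\le e^\epsilon\Pr(\mathcal A(D')\in E)+\delta$ for all neighbors $D,D'$ and all events $E$.*

Projection $\Pi$ onto a closed convex set does not increase distances. For $g\sim\mathcal N(0,I_d)$, $v\neq0$ and $x\ge0$, we have the elementary facts
$$\Pr(\langle g,v\rangle>x)\le e^{-x^2/(2\|v\|^2)},\qquad \mathbb E\,e^{\|g\|^2/4}=2^{d/2}\le e^d. \tag{1}$$
The next two standard results are used only for Theorems 4 and 5.

**Lemma 1** (McDiarmid 1989). *Let $S$ be a function of $n$ independent variables that changes by at most $K$ when one variable is replaced. Then $S\le\mathbb ES+K\sqrt{n\log(1/\zeta)/2}$ with probability at least $1-\zeta$.*

**Lemma 2** (Dwork and Roth 2014, Theorem A.1; endpoints by continuity). *If $\|q(D)-q(D')\|\le\Delta$ for all neighbors, then $q(D)+\mathcal N(0,s^2I_d)$ is $(\epsilon,\delta)$-DP for $s=\Delta\sqrt{2\log(1.25/\delta)}/\epsilon$.*

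### Private Pairwise Learning

Let $\mathcal C\subset\mathbb R^d$ be compact and convex, with diameter $\|\mathcal C\|>0$ and projection $\Pi$. A pairwise loss $\ell(w;z,z')$ scores a model $w\in\mathcal C$ on two records.

**Assumption 1.** *Each $\ell(\cdot;z,z')$ is convex, $G$-Lipschitz and $L$-smooth: on $\mathcal C$, its gradient has norm at most $G$ and is $L$-Lipschitz, where $G,L>0$.*

Huai et al. also assume a particular algebraic form for $\ell$, which we do not need. The loss is *$\alpha$-strongly convex* if $\ell(v)\ge\ell(u)+\langle\nabla\ell(u),v-u\rangle+\frac\alpha2\|v-u\|^2$ on $\mathcal C$ for every pair of records. Exchanging $u,v$ and adding gives
$$\langle\nabla\ell(u)-\nabla\ell(v),u-v\rangle\ge\alpha\|u-v\|^2. \tag{2}$$
In particular, $\alpha\le L$ and $\alpha\|\mathcal C\|\le2G$.

For records drawn i.i.d. from $\mathcal P$, the population risk is $F(w)=\mathbb E\,\ell(w;z,z')$. The generalization error is $\mathrm{Err}(w)=F(w)-F(w^*)$, where $w^*$ minimizes $F$ on $\mathcal C$.

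### The Online Model

Given $D=(z_1,\dots,z_n)$, the learner publishes $w_{t-1}$ before seeing $z_t$. Its penalty functions and regret are
$$f_t(w)=\frac1{t-1}\sum_{i<t}\ell(w;z_t,z_i),\qquad \mathcal R(n,D)=\sum_{t=2}^nf_t(w_{t-1})-\min_{w\in\mathcal C}\sum_{t=2}^nf_t(w).$$
Each $f_t$ is an average of losses, so it inherits the constants $G,L,\alpha$. Privacy is required of the entire published sequence.

## Online Private Pairwise Learning

We begin with strongly convex losses.

> **Algorithm 1: OnPairStrC** (Huai et al. 2020)
>
> 1. Set $T=\max\{\lceil16L^2/\alpha^2\rceil,7\}$, and let $\rho>0$ solve $\rho+2\sqrt{\rho\log(1/\delta)}=\epsilon$.
> 2. *Warm-up.* For $t\le T$, choose $u_t\in\mathcal C$ at random, independently of the data, and publish $w_t=u_t$.
> 3. For $T<t\le n$, compute
> $$u_t=\Pi\big(u_{t-1}-\eta_t\nabla f_t(u_{t-1})\big),\qquad \eta_t=\frac{t-1}{t-2}\cdot\frac2{\alpha t}.$$
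> Draw a fresh $g_t\sim\mathcal N(0,I_d)$ and publish
> $$w_t=\Pi\Big(u_t+\frac\sigma t g_t\Big),\qquad \sigma^2=\frac{32G^2(n-T)}{\alpha^2\rho}.$$

The original pseudocode uses one symbol for $u_t$ and $w_t$. As in Jain, Kothari, and Thakurta (2012), the noiseless iterate is the one carried forward. It is the subject of Lemma 4 of Huai et al., which we reprove with the same constant. All proofs are in the appendix.

**Lemma 3.** *Let $\ell$ satisfy Assumption 1 and be $\alpha$-strongly convex. Runs on neighboring sequences with the same warm-up points satisfy $\|u_t-u'_t\|\le 8G/(\alpha t)$ for all $t$.*

The proof divides up the contraction $\alpha\eta_t$ supplied by strong convexity. One quarter pays for the finite step size, and one quarter pays for the single altered pair. The remaining half shrinks the bound by the factor $1-1/t$.

**Theorem 1.** *Under the hypotheses of Lemma 3, Algorithm 1 is $(\epsilon,\delta)$-DP.*

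Throughout, we write $K=8G^2\log n/\alpha$.

**Theorem 2.** *Under the same hypotheses, for every $D$, with probability at least $1-\zeta$,*
$$\mathcal R(n,D)\le B:=K\sqrt{\frac{2n(d+\log(1/\zeta))}{\rho}}+2TG\|\mathcal C\|+\frac K4 .$$
*If $\epsilon\le\log(1/\delta)$, then, with an absolute implied constant,*
$$B=O\left(\frac{G^2\log n\sqrt{n(d+\log\frac1\zeta)\log\frac1\delta}}{\alpha\epsilon}+\frac{GL^2}{\alpha^2}\|\mathcal C\|+\frac{G^2\log n}\alpha\right). \tag{3}$$

**Remark 1.** Bound (3) implies bound (7) of Huai et al., which has $\sqrt d\log^{1.5}(n/\zeta)$ in place of $\log n\sqrt{d+\log(1/\zeta)}$. The proof saves work in three places.

Firstly, the noise never re-enters the updates, so there is no adaptivity for a composition theorem to handle. One Gaussian tail bound replaces the three zCDP lemmas.

Secondly, the regret depends on the noise only through a weighted average of the $\|g_t\|$. We bound this average directly instead of bounding each round, which also improves the logarithmic factor.

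Thirdly, the warm-up makes the steps small enough that contraction follows from expanding a square. The co-coercivity inequality of the usual stability analysis is not needed, and no recursion has to be unrolled.

For general convex losses, **Algorithm 2 (OnPairC)** uses the regularization of Thakurta and Smith (2013). It runs Algorithm 1 on $\tilde\ell=\ell+\frac\alpha2\|w-w_0\|^2$, where $w_0\in\mathcal C$ is independent of the data. The constants become $\tilde G=G+\alpha\|\mathcal C\|$ and $\tilde L=L+\alpha$. Let $\tilde B$ be the resulting value of $B$.

**Theorem 3.** *Under Assumption 1, Algorithm 2 is $(\epsilon,\delta)$-DP, and its regret is at most $\tilde B+n\alpha\|\mathcal C\|^2/2$ with probability at least $1-\zeta$. For $\alpha=\Theta(n^{-1/4})$ and $\epsilon\le\log(1/\delta)$, this is*
$$O\left(\frac{L^2G^2\|\mathcal C\|^2\,n^{3/4}\log n\sqrt{(d+\log\frac1\zeta)\log\frac1\delta}}{\epsilon}\right).$$

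This implies their bound (8). When several terms are merged into one product, as here and in their bounds (8), (10) and (11), we read $G,L,\|\mathcal C\|$ as upper bounds that are at least $1$. Our explicit bounds and (3) need no such convention.

## Offline Private Pairwise Learning

### Generalization Error from Sensitivity

Now let the records be i.i.d., and put $\bar w=\frac1{n-1}\sum_{t<n}w_t$. The obstacle is that $u_{t-1}$ and $f_t$ depend on the same earlier records. Kar et al. (2013) overcome it for arbitrary learners by a martingale decomposition and symmetrization. Here Lemma 3 already shows that the dependence on each record is small.

**Theorem 4.** *Under Assumption 1, each of the following holds with probability at least $1-2\zeta$:*

- *for Algorithm 1 with an $\alpha$-strongly convex loss, $\mathrm{Err}(\bar w)\le 2B/(n-1)$;*
- *for Algorithm 2, $\mathrm{Err}(\bar w)\le 2\tilde B/(n-1)+\alpha\|\mathcal C\|^2/2$.*

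With the parameters of Theorems 2 and 3, these bounds are $\tilde O(\sqrt d/(\epsilon\sqrt n))$ and $\tilde O(\sqrt d/(\epsilon n^{1/4}))$. They imply bounds (11) and (10) of Huai et al., with the nonnegative Rademacher terms deleted.

### Adding Noise Only Once

**Algorithm 3 (OffPairStrC)** computes the same iterates $u_t$, draws $g\sim\mathcal N(0,I_d)$, and publishes only
$$\hat w=\Pi\Big(\frac1n\sum_{t=1}^nu_t+sg\Big),\qquad s^2=\frac{128G^2\log^2n\,\log(1.25/\delta)}{\alpha^2n^2\epsilon^2}.$$
**Algorithm 4 (OffPairC)** applies it to $\tilde\ell$.

Bound (13) of Huai et al. asserts that Algorithm 4 with $\alpha=O(1/\sqrt n)$ has error $\tilde O(\sqrt d/(\epsilon\sqrt n))$ plus a Rademacher term. For such $\alpha$, however, the warm-up points make up a constant fraction of the average.

**Proposition 1.** *For the logistic AUC loss in dimension one, every $n$ and every $\alpha\le c/\sqrt n$, there is a distribution on which Algorithm 4 has error at least $\min\{1,c^{-2}\}/8$ with probability at least $1/2$. Hence that bound fails as printed.*

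Leaving the warm-up out of the average restores the rate in expectation.

**Theorem 5.** *Let Assumption 1 hold, with $\alpha$-strong convexity in the case of Algorithm 3.*

*(i) Algorithms 3 and 4 are $(\epsilon,\delta)$-DP.*

*(ii) Put $A=(2TG\|\mathcal C\|+2K)/n$. Algorithm 3 satisfies $\mathbb E\,\mathrm{Err}(\hat w)\le A+Gs\sqrt d$. With probability at least $1-2\zeta$,*
$$\mathrm{Err}(\hat w)\le A+2Gs\sqrt{d+\log(1/\zeta)}+K\sqrt{\log(1/\zeta)/(2n)}.$$

*(iii) Let $n\ge400$ and $\alpha=8L/\sqrt n$. Modify Algorithm 4 by averaging only $u_T,\dots,u_{n-1}$ and doubling $s$. The result is $(\epsilon,\delta)$-DP and, for fixed $G,L,\|\mathcal C\|$,*
$$\mathbb E\,\mathrm{Err}(\hat w)=O\left(\frac{\log n\sqrt{d\log(1.25/\delta)}}{\epsilon\sqrt n}\right).$$

**Remark 2.** For fixed $\zeta,G,L,\alpha,\|\mathcal C\|$, part (ii) and Markov's inequality give the rate in their bound (12), without its Rademacher term. We do not claim the dependence on $\zeta$ printed in their bounds (12) and (13).

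## Conclusion

The privacy and regret guarantees of OnPairStrC follow from an induction, a likelihood ratio, a telescoping sum and Markov's inequality. The sensitivity bound that gives privacy also gives generalization, so a separate uniform convergence argument is unnecessary.

## Appendix: Proofs

Except in Proposition 1, we condition on the warm-up points and on $w_0$. They are independent of the data, so the conclusions survive averaging over them. If $n\le T$, the outputs ignore the data and each round costs at most $G\|\mathcal C\|$, which gives the stated bounds. Assume therefore that $n>T$.

For $t>T$ we have $t\ge8$ and $t\ge16L^2/\alpha^2$. Hence
$$\frac2{t-1}\le\alpha\eta_t\le\frac2{t-2}\le\frac4t\le\frac12,\qquad \eta_tL^2\le\frac\alpha4. \tag{4}$$

### The Main Theorem

**Proof of Lemma 3.** Let the sequences differ at position $k$. If $t\le T$ or $t<k$, then $u_t=u'_t$. If $t=k>T$, both runs step from the same point, so $\|u_t-u'_t\|\le2G\eta_t\le8G/(\alpha t)$.

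Now let $t>\max\{k,T\}$, and assume inductively that $\|u_{t-1}-u'_{t-1}\|\le r:=8G/(\alpha(t-1))$. By (2) and (4), the map $\Phi(u)=u-\eta_t\nabla f_t(u)$ satisfies
$$\|\Phi(u)-\Phi(v)\|^2\le(1-2\alpha\eta_t+\eta_t^2L^2)\|u-v\|^2\le\big(1-\tfrac34\alpha\eta_t\big)^2\|u-v\|^2.$$
The averages $f_t$ and $f'_t$ differ in only one of their $t-1$ terms, so $\|\nabla f_t-\nabla f'_t\|\le2G/(t-1)=\alpha r/4$ on $\mathcal C$. The triangle inequality gives
$$\|u_t-u'_t\|\le\big(1-\tfrac34\alpha\eta_t\big)r+\tfrac14\alpha\eta_tr=\big(1-\tfrac12\alpha\eta_t\big)r\le\Big(1-\frac1t\Big)r=\frac{8G}{\alpha t}.\qquad\blacksquare$$

**Proof of Theorem 1.** The published sequence is a fixed function of the single vector $Y=\mu+g$, where $\mu=(tu_t/\sigma)_{T<t\le n}$ and $g=(g_t)_{T<t\le n}$ is standard Gaussian. For a neighboring input, write $Y'$, $\mu'$ and $v=\mu-\mu'$. By Lemma 3,
$$\|v\|^2\le(n-T)\frac{64G^2}{\alpha^2\sigma^2}=2\rho.$$
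The log-ratio of the densities of $Y$ and $Y'$, evaluated at $Y$, is $\frac12\|v\|^2+\langle g,v\rangle$. It exceeds $\epsilon$ only if $\langle g,v\rangle>2\sqrt{\rho\log(1/\delta)}$, which by (1) has probability at most $\delta$. Elsewhere the density ratio is at most $e^\epsilon$. Thus $\Pr(Y\in E)\le e^\epsilon\Pr(Y'\in E)+\delta$ for every event $E$. $\blacksquare$

**Proof of Theorem 2.** Fix $w\in\mathcal C$ and put $a_t=\|u_t-w\|^2$. For $t>T$, the update gives
$$a_t\le a_{t-1}-2\eta_t\langle\nabla f_t(u_{t-1}),u_{t-1}-w\rangle+\eta_t^2G^2.$$
By strong convexity and then (4),
$$f_t(u_{t-1})-f_t(w)\le\Big(\frac1{2\eta_t}-\frac\alpha2\Big)a_{t-1}-\frac{a_t}{2\eta_t}+\frac{\eta_tG^2}2\le\frac\alpha4\big[(t-3)a_{t-1}-(t-2)a_t\big]+\frac{2G^2}{\alpha t}.$$
The bracket telescopes. Since $H:=\sum_{t=T+1}^n1/t\le\log n$, we obtain
$$\sum_{t=T+1}^n\big(f_t(u_{t-1})-f_t(w)\big)\le\frac{\alpha T\|\mathcal C\|^2}4+\frac K4. \tag{5}$$

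For the noise, let $X=H^{-1}\sum_{t=T+1}^n\|g_t\|/t$. This is a convex combination of the $\|g_t\|$, so Jensen's inequality and (1) give $\mathbb Ee^{X^2/4}\le e^d$. By Markov's inequality, $X\le2\sqrt{d+\log(1/\zeta)}$ with probability at least $1-\zeta$. On this event, the cost of playing the $w_t$ instead of the $u_t$ is at most
$$G\sum_t\|w_t-u_t\|\le G\sigma HX\le K\sqrt{2n(d+\log(1/\zeta))/\rho}. \tag{6}$$

The rounds $t\le T$ cost at most $TG\|\mathcal C\|$. Adding (5) and (6), and using $\alpha\|\mathcal C\|\le2G$, gives $\mathcal R(n,D)\le B$. Finally, (3) follows from $T\le17L^2/\alpha^2$ and, for $\epsilon\le\log(1/\delta)$,
$$\frac1{\sqrt\rho}=\frac{\sqrt{\log(1/\delta)+\epsilon}+\sqrt{\log(1/\delta)}}\epsilon\le\frac{3\sqrt{\log(1/\delta)}}\epsilon.\qquad\blacksquare$$

This completes the proof of the main theorem.

### Consequences

**Proof of Theorem 3.** Apply Theorems 1 and 2 to $\tilde\ell$. Since $0\le\tilde\ell-\ell\le\alpha\|\mathcal C\|^2/2$, returning to $\ell$ costs at most $\alpha\|\mathcal C\|^2/2$ per round. For the last bound, substitute $\alpha=\Theta(n^{-1/4})$, $\tilde G=O(G\|\mathcal C\|)$ and $\tilde L=O(L)$ into (3). The displayed bound absorbs the remaining terms because $\epsilon^2\le\epsilon\le\log(1/\delta)$. $\blacksquare$

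**Proof of Theorem 4.** Let $S=\sum_{t=T+1}^n\mathrm{Err}(u_{t-1})$. By Lemma 3, replacing one record changes $S$ by at most $8G^2H/\alpha\le K$.

To bound $\mathbb ES$, fix $t>T$ and $i<t$. Let $u'_{t-1}$ be the iterate obtained when $z_i$ is replaced by an independent copy. It has the same law as $u_{t-1}$ and is independent of $(z_t,z_i)$. Hence, by Lemma 3,
$$\mathbb EF(u_{t-1})=\mathbb E\,\ell(u'_{t-1};z_t,z_i)\le\mathbb E\,\ell(u_{t-1};z_t,z_i)+\frac{8G^2}{\alpha(t-1)}.$$
Average over $i$ and sum over $t$; the last terms add up to at most $K$. Since $\mathbb Ef_t(w^*)=F(w^*)$, inequality (5) with $w=w^*$ gives
$$\mathbb ES\le\frac{\alpha T\|\mathcal C\|^2}4+\frac{5K}4. \tag{7}$$
Combining Lemma 1, (6), (7) and the warm-up cost, we have with probability at least $1-2\zeta$,
$$\sum_{t<n}\mathrm{Err}(w_t)\le B+K\Big(1+\sqrt{n\log(1/\zeta)/2}\Big)\le2B.$$
The last step uses $\rho\le1$ and $1+\sqrt{nx/2}\le\sqrt{2n(1+x)}$ for $x\ge0$. Convexity of $F$ gives the first claim. Applying it to $\tilde\ell$ and adding $\alpha\|\mathcal C\|^2/2$ gives the second. $\blacksquare$

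### The Offline Algorithms

**Proof of Proposition 1.** Let $\mathcal C=[-1,1]$, $|x|\le1/4$ and $y\in\{\pm1\}$. Take $\ell=\phi((y-y')w(x-x'))$ with $\phi(a)=\log(1+e^{-a})$, so that $G=1$ and $L=1/4$. For a sign $b$, let $y$ be uniform and $x=by/4$. Since $-\phi'\ge1/4$ on $[-1,1]$,
$$\mathrm{Err}(w)=\tfrac12\big(\phi(bw)-\phi(1)\big)\ge(1-bw)/8.$$

We have $T\ge16L^2/\alpha^2\ge n/c^2$, so $\theta:=\min\{T,n\}/n\ge\min\{1,c^{-2}\}$. The law of $V=sg+\frac1n\sum_{t\le\theta n}u_t$ does not depend on $b$. Choose $b$ with $\Pr(bV\le0)\ge1/2$. The other iterates have total weight $1-\theta$, so on this event $b\hat w\le1-\theta$ and $\mathrm{Err}(\hat w)\ge\theta/8$.

Every loss in this example is one of the two bounded functions $\phi(bw)$ and $\phi(0)$. The Rademacher averages $\mathbb E\sup_w\frac1t\sum_{i\le t}\xi_i\ell(w;z,z_i)$, with independent uniform signs $\xi_i$, are therefore $O(t^{-1/2})$. So for fixed $\epsilon,\delta$ and $\zeta<1/4$, the printed bound tends to zero, which contradicts the lower bound above. $\blacksquare$

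**Proof of Theorem 5.** (i) By Lemma 3, the average $\bar u=\frac1n\sum_tu_t$ has sensitivity at most $8G\log n/(\alpha n)$. Apply Lemma 2, with $\tilde G$ in place of $G$ for Algorithm 4.

(ii) The sum $S$ contains all but $T$ of the $n$ iterates, so convexity gives
$$\mathrm{Err}(\hat w)\le\frac{S+TG\|\mathcal C\|}n+Gs\|g\|.$$
The expectation bound follows from (7), $\alpha\|\mathcal C\|\le2G$ and $\mathbb E\|g\|\le\sqrt d$. For the tail bound, apply Lemma 1 to $S$ and Markov's inequality to $e^{\|g\|^2/4}$.

(iii) Here $T=\lceil(\sqrt n/2+4)^2\rceil\le n/2$. The sensitivity bound at most doubles, so Lemma 2 gives privacy. With $S,K,s$ computed for $\tilde\ell$, inequality (7) yields
$$\mathbb E\,\mathrm{Err}(\hat w)\le\frac{2\,\mathbb ES}n+2\tilde Gs\sqrt d+\frac{\alpha\|\mathcal C\|^2}2\le\alpha\|\mathcal C\|^2+\frac{5K}{2n}+2\tilde Gs\sqrt d.$$
Substituting $\alpha=8L/\sqrt n$ gives the claim. $\blacksquare$
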